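# Counting and Listing Causal Patterns on Panel Data: Sharp Horizon-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal pattern, in the sense of Zhang et al. [2022], is a set of times such that, once the covariate is set to one at all of them, switching off any single one changes the outcome. A series of length $T$ has $\binom Tk$ candidates of size $k$. We ask how many of them can be causal patterns of the same outcome if each switch must move its mean by at least $\theta$. When all propensities lie in $[\varepsilon,1-\varepsilon]$, the maximum over all horizons is

$$\left(\frac{\Theta(1)}{\varepsilon}\Big(\log\frac1\theta+\frac1{k\theta^2}\Big)\right)^{k},$$

uniformly in $k$ and in $\theta,\varepsilon\le 1/2$. No outcome model is assumed, and temporal dependence is arbitrary. As $\theta\to0$ we also find the exact constant: the growth rate in $k$ is $(1+o(1))\log\theta/\log(1-\varepsilon)$. The uniform bound follows from a Bessel-type inequality for patterns, which we prove by constructing a sampler. Given experimental access, the sampler lists all patterns of logarithmic size in polynomial time for fixed $\theta$ and $\varepsilon$.

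## 1 Introduction

A forward causal question concerns a named treatment. A reverse question asks what brought an outcome about, and it can have many correct answers [Gelman and Imbens, 2013]. Zhang et al. [2022] formalize these answers for panel data as *causal patterns*. They observe that several causes may be plausible at once, study the more convenient notion of a causal path, and leave the search for patterns as future work.

Any method that reports all patterns must first contend with their number. If an outcome could have about $T^k$ substantial explanations of size $k$, a complete list would be useless on a long series. It is not clear what should prevent this. The effect of a member is measured with the other members switched on, so each pattern is tested in a different counterfactual world. Subsets of patterns need not be patterns, so one cannot build them up one time at a time either.

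In this work we show that overlap alone bounds the number of patterns, independently of the horizon, and we determine the bound.

**Contributions.** (1) We prove a Bessel-type inequality that sums over patterns of all sizes (Theorem 3.4). (2) We determine the largest number of patterns of size $k$ up to an absolute constant in the base (Theorem 3.5), and find the base asymptotically for small effects (Theorem 3.6). (3) We give a listing algorithm whose cost matches the worst-case length of the list up to a factor $2^{O(k)}\mathrm{poly}(T,1/\theta,\log(1/\varepsilon))$ (Theorem 4.4).

### 1.1 Related Work

**Rules and probabilistic explanations.** Requiring every part of an explanation to contribute a minimum amount resembles the minimum improvement constraint of rule mining [Bayardo et al., 1999]. Work on probabilistic sufficient reasons mostly seeks one short explanation. This is hard in the worst case [Wäldchen et al., 2021, Kozachinskiy, 2023]. Positive results include those of Blanc et al. [2021] for typical instances and of Koriche and Bounia [2026] for a global variant. These results do not bound the number of causal patterns.

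**Dimension-free counting.** For arbitrary outcomes, the best bound we know how to extract from earlier work is the following. Let the covariates be independent fair coins and let $f(x)=\mathbb E[Y\mid X=x]$. The effect of $s$ within a $k$-set $\Omega$ is $2\sum_{s\in S\subseteq\Omega}\hat f(S)$. A pattern is therefore a union of $k$ sets with $|\hat f(S)|\ge\theta2^{-k}$, and Parseval's identity leaves at most $(4^k/\theta^2)^k$ patterns. For fixed $\theta$, the algorithm of Kushilevitz and Mansour [1993] then lists them in time $2^{O(k^2)}\mathrm{poly}(T)$. We reduce both exponents from $k^2$ to $k$ and remove independence.

Single-exponential bounds are known under structural assumptions. A hypergraph with edges of size at most $m$ has at most $m^k$ minimal transversals of size $k$, by the branching argument of Erdős and Lovász [1975]. A decision list of width $k$ can be approximated to constant error by $2^{O(k)}$ of its rules [Lovett et al., 2020]. Our outcomes have no such representation, and our patterns need not determine them.

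**Techniques.** Counting objects through a sampler that produces each of them with good probability is an established method [Paturi et al., 1999, Fomin et al., 2019]. The decoder in Appendix A.4 adapts the random-order decoding of Paturi et al. [1999, 2005], including the use of a correlation inequality. We split random sets into independent layers, as in Alweiss et al. [2021]. Lemmas 4.2 and A.2 play the role of reverse hypercontractivity [Mossel et al., 2013], and the latter uses an infimal convolution in the manner of Maurey [1991]. Lemma A.1 is a Poisson form of Chang's inequality [cf. Impagliazzo et al., 2014].

## 2 Preliminaries and Setup

### 2.1 Background and Notations

Units are independent and identically distributed, and we describe one of them. At each time $t\in[T]$, a state $Z_t$ is drawn from an arbitrary kernel given the past. The state may contain hidden variables and intermediate outcomes. The covariate $X_t\in\{0,1\}$ is then equal to one with probability $p_t=p_t(Z_{1:t},X_{1:t-1})$. Finally an outcome $Y\in[0,1]$ is drawn given the whole history. We call this collection of kernels a *system*.

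**Assumption 2.1 (Overlap).** *For some $\varepsilon\in(0,1/2]$, we have $\varepsilon\le p_t\le1-\varepsilon$ for every $t$ and every history.*

To *force* a covariate is to replace its draw by a constant while keeping all other kernels [Robins, 1986]. For disjoint $P,Q\subseteq[T]$, let $g(P,Q)$ be the mean outcome when $X_P$ is forced to one and $X_Q$ to zero. We write $x+t$ for $x\cup\{t\}$. Logarithms are natural unless a base is shown.

**Remark.** When assignment depends only on earlier covariates, Assumption 2.1 is condition (6) of Zhang et al. [2022], imposed also at $t=1$. Covariates that are not forced may react to those that are, so our effects are total effects. In Bernoulli trials, forcing agrees with conditioning.

### 2.2 Random Forcing

Overlap lets us regard part of the natural assignment as a random intervention. Fix $q\in(0,\varepsilon)$. We take $q=\varepsilon/2$ everywhere except in Appendix A.4.

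Put $\kappa=-\log(1-q)$, give each time $t$ an independent exponential clock $U_t$ of rate $\kappa$, and set

$$B_u=\{t:U_t\le u\},\qquad q_u=\mathbb P(t\in B_u)=1-e^{-\kappa u}.$$

For $u\in[0,1]$ we have $qu\le q_u\le\kappa u$. The union of independent copies of $B_u$ and $B_v$ has the law of $B_{u+v}$. A prime, as in $B'_u$, denotes a fresh copy.

For $x\subseteq[T]$, *experiment $x$* forces $X_t=1$ for $t\in x$ and uses the propensity $r_t=(p_t-q)/(1-q)$ for $t\notin x$. Let $D_s(x)$ be the mean outcome in this experiment when $X_s$ is overridden to one, minus the mean when it is overridden to zero. Then $|D_s(x)|\le1$, and $D_s(x)$ does not depend on whether $s\in x$.

**Lemma 2.2.** *For all $s\in\Omega\subseteq[T]$ and $x\subseteq[T]$,*

$$g(\Omega,\emptyset)-g(\Omega\setminus\{s\},\{s\})=\mathbb E\,D_s(\Omega\cup B_1),\qquad \sum_{t\notin x}D_t(x)^2\le\frac1{2(\varepsilon-q)}. \tag{1}$$

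*Proof.* Averaging over $B_1$ gives each $t\notin\Omega$ the propensity $q+(1-q)r_t=p_t$. This proves the identity.

In experiment $x$, the variables $\xi_t=X_t/r_t-(1-X_t)/(1-r_t)$, for $t\notin x$, are martingale differences and hence orthogonal. They satisfy $\mathbb E[Y\xi_t]=D_t(x)$ and $\mathbb E\xi_t^2=\mathbb E[1/(r_t(1-r_t))]\le2/(\varepsilon-q)$. Apply Bessel's inequality and $\operatorname{Var}Y\le1/4$. $\square$

## 3 The Pattern Counting Problem

### 3.1 Problem Formulation via Effect Sizes

Definition 3.3 of Zhang et al. [2022] asks only that each switch change the potential outcome. Every set satisfies this when $Y$ is the parity of independent covariates. A meaningful count therefore needs an effect size.

**Definition 3.1 ($\theta$-causal patterns).** *The effect of $s$ within $\Omega\ni s$ is*

$$\tau_s(\Omega)=g(\Omega,\emptyset)-g(\Omega\setminus\{s\},\{s\}).$$

*The set $\Omega$ is a $\theta$-causal pattern if $|\tau_s(\Omega)|\ge\theta$ for every $s\in\Omega$.*

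**Problem 3.2.** Determine $M(k,\theta,\varepsilon)$, the supremum of the number of $\theta$-causal patterns of size $k$ over all horizons and all systems satisfying Assumption 2.1.

The analogous problem for associations has no finite answer.

**Example 3.3.** Let $Y=X_1$ be a fair coin, and let each later covariate independently agree with $X_1$ with probability $2/3$. For any $k$-set $\Omega\subseteq\{2,\dots,T\}$, observing $X_\Omega=1$ gives $Y=1$ probability $2^k/(2^k+1)$. Changing one observation to zero lowers this to $2^{k-2}/(2^{k-2}+1)$. Thus $\binom{T-1}k$ sets have contrasts that do not shrink with $T$. None of them is causal.

### 3.2 Sharp Bounds on the Number of Patterns

**Theorem 3.4 (Bessel-type inequality).** *Under Assumption 2.1, for every $\lambda>0$,*

$$\sum_{\Omega\subseteq[T]}\ \prod_{s\in\Omega}w_\lambda\big(|\tau_s(\Omega)|\big)\le e^{\lambda},\qquad w_\lambda(\tau)=2^{-16}\varepsilon\min\Big\{\lambda\tau^2,\frac1{\log(e/\tau)}\Big\}, \tag{2}$$

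*where $w_\lambda(0)=0$ and the empty product is one.*

The proof is in Section 4.1. Letting $\lambda\to0$ recovers the usual bound $\sum_s\tau_s(\{s\})^2=O(1/\varepsilon)$. Taking $\lambda=1$ gives

$$\sum_\Omega\prod_{s\in\Omega}\big(2^{-16}\varepsilon\,\tau_s(\Omega)^2\big)\le e.$$

**Theorem 3.5 (Number of patterns).** *Let $k\ge1$, $\theta,\varepsilon\in(0,1/2]$ and $\Lambda=\log(e/\theta)+1/(k\theta^2)$. Then*

$$\big(2^{-9}\Lambda/\varepsilon\big)^k\le M(k,\theta,\varepsilon)\le\big(2^{18}\Lambda/\varepsilon\big)^k .$$

*The lower bound holds already for independent covariates and a deterministic monotone outcome.*

*Proof.* With $\lambda=k$, each pattern of size $k$ contributes at least $(2^{-16}\varepsilon/\Lambda)^k$ to (2). This gives the upper bound. The lower bound is proved in Section 5. $\square$

For a single time, halving $\theta$ can quadruple the number of causes. For long patterns it has only a logarithmic effect on the number of choices per member. In this regime we can identify the constant.

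**Theorem 3.6 (Growth rate).** *Fix $\varepsilon\in(0,1/2]$ and $\gamma>0$, and put $m_\theta=\log\theta/\log(1-\varepsilon)$. For every sufficiently small $\theta$ there is $C=C(\theta,\varepsilon,\gamma)$ such that, for all $k$,*

$$m_\theta^{\,k}\le M(k,\theta,\varepsilon)\le C\big((1+\gamma)m_\theta\big)^k .$$

The lower bound comes from the minimal transversals of $k$ disjoint sets. So, to first order in the base, arbitrary outcomes and adaptive assignment allow no more patterns than this elementary example. The upper bound is proved in Appendix A.4. There we construct a random hypergraph of which a given pattern is nearly a minimal transversal.

## 4 Listing via Random Thinning

### 4.1 A Sampler for Causal Patterns

For $u\in(0,1]$, define the *score* of $s$ in a set $W$ by

$$e_{u,s}(W)=\mathbb E\,D_s(W\cup B'_{1-u})^2 .$$

Think of $W=\Omega\cup B_u$ as a pattern hidden among random outsiders. The first lemma says that the outsiders have small total score, however many of them there are. The second says that each member acquires a substantial score once the outsiders are sparse enough.

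**Lemma 4.1 (Outsiders).** *For every $\Omega$ and $u\in(0,1]$,*

$$\mathbb E\sum_{t\in B_u\setminus\Omega}e_{u,t}(\Omega\cup B_u)\le\frac{q_u}{2(1-q)(\varepsilon-q)}.$$

*For $q=\varepsilon/2$, the right side is at most $u$.*

**Lemma 4.2 (Members).** *Let $s\in\Omega$ and $\tau=|\tau_s(\Omega)|>0$. There is $\alpha\in[(\tau/4)^{4/3},1]$ such that, for every integer $n\ge1$,*

$$\mathbb P\Big(e_{1/n,s}(\Omega\cup B_{1/n})<\frac{\tau^2}{64\sqrt\alpha}\Big)\le\frac{8\log(2/\alpha)}n .$$

These lemmas suggest starting from a random set, thinning it repeatedly, and protecting the times that score well.

**Algorithm 1**

**Input:** A parameter $\lambda>0$. **Output:** A set $A\subseteq[T]$.

```
draw the clocks;  A ← ∅;  u ← 1;  W ← B_1
while W ≠ A do
    for each s ∈ W \ A, independently, do
        add s to A with probability 1 − exp(−λ e_{u,s}(W) / 2)
    end for
    u ← u / 2;  W ← A ∪ B_u
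end while
```

The loop ends almost surely, because $B_u$ is eventually empty.

**Theorem 4.3.** *Algorithm 1 returns each $\Omega\subseteq[T]$ with probability at least $e^{-\lambda}\prod_{s\in\Omega}w_\lambda(|\tau_s(\Omega)|)$.*

The proofs are in Appendices A.1 and A.2. Summing over $\Omega$ proves Theorem 3.4.

### 4.2 Estimating the Scores

Suppose now that the propensities are known functions of the observed history, as in design-based panel experiments [Bojinov et al., 2021]. A *trial* runs one fresh unit under an assignment rule chosen by the analyst.

**Theorem 4.4 (Listing).** *With the parameters of Theorem 3.5, there is an algorithm that, with probability at least $0.99$, returns a list containing every $\theta$-causal pattern of size $k$ and only $\theta/2$-causal patterns. Its expected number of trials is*

$$(C\Lambda/\varepsilon)^k\cdot\widetilde O(T\theta^{-4}),$$

*where $C$ is absolute and $\widetilde O$ hides factors polylogarithmic in $T$, $1/\varepsilon$ and $1/\theta$. It uses $O(T)$ arithmetic operations and propensity evaluations per trial.*

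The proof is in Appendix A.3. A fitted predictor can take the place of the trials.

**Corollary 4.5 (Observational data).** *Suppose the propensities are known and depend only on earlier covariates. Let $f(x)=\mathbb E[Y\mid X=x]$, and let $\tilde f$ be any $[0,1]$-valued predictor with $\mathbb E(\tilde f(X)-f(X))^2\le\varepsilon^k\theta^2/64$. Then Theorem 4.4 holds with evaluations of $\tilde f$ in place of trials and $\theta/8$ in place of $\theta/2$.*

*Proof.* The mean under an intervention on $k$ covariates is $\mathbb E[\omega(X)f(X)]$, where the inverse propensity weight satisfies $\mathbb E\omega=1$ and $0\le\omega\le\varepsilon^{-k}$. By Cauchy–Schwarz, replacing $f$ by $\tilde f$ changes each effect by at most $\theta/4$. Apply Theorem 4.4 with threshold $3\theta/4$ to the simulated system with outcome $\tilde f(X)$. $\square$

## 5 Extremal Synthetic Models

Two models give the lower bounds. In both, the covariates are independent $\mathrm{Ber}(\varepsilon)$ variables and $\theta\le1/2$.

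**A trigger in every window.** Divide time into $k$ windows of length $m=1+\lfloor m_\theta\rfloor$. Let $Y$ indicate that every window contains a one. If $\Omega$ takes one time from each window, all its effects equal $(1-\varepsilon)^{m-1}\ge\theta$. Hence

$$M(k,\theta,\varepsilon)\ge m_\theta^{\,k}\ge\Big(\frac{\log(e/\theta)}{5\varepsilon}\Big)^k .$$

The first inequality is the lower bound of Theorem 3.6.

**Accumulated load.** Let $n=\lfloor1/(256\varepsilon\theta^2)\rfloor$ and $T=k+n$. Let $r$ be a mode of $N\sim\mathrm{Bin}(n,\varepsilon)$, and let $Y$ indicate that $\sum_tX_t\ge k+r$. Every effect within every $k$-set equals $\mathbb P(N=r)$.

By Chebyshev's inequality, $|N-n\varepsilon|\le1/(8\theta)$ with probability at least $3/4$. This range contains at most $1/(4\theta)+1\le3/(4\theta)$ integers, so $\mathbb P(N=r)\ge\theta$. Hence

$$M(k,\theta,\varepsilon)\ge\binom{n+k}k\ge\Big(\frac1{256\,\varepsilon k\theta^2}\Big)^k .$$

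The larger of the two bases is at least $\Lambda/(261\varepsilon)$. This completes the proof of Theorem 3.5.

## 6 Concluding Remarks and Broader Impacts

Under overlap, the number of causal patterns of a given size and strength is bounded however long the series is, and the patterns can be listed at a comparable cost. We have not optimized the absolute constants, and the exact growth rate for a fixed $\theta$ remains open. Our listing results require known propensities, although the counting results do not. Section 5 also carries a caution for practice: very simple outcomes can have exponentially many equally strong explanations, so a single reported pattern should not be read as the only cause.

## A Miscellaneous Proofs

### A.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Put $\Sigma=\sum_{t\notin\Omega}\mathbb E D_t(\Omega\cup B_1)^2$. The score $e_{u,t}(\Omega\cup B_u)$ does not depend on $U_t$ and has mean $\mathbb ED_t(\Omega\cup B_1)^2$. So the left side of the lemma equals $q_u\Sigma$. The same independence and (1) give

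$$(1-q)\Sigma=\mathbb E\sum_{t\notin\Omega\cup B_1}D_t(\Omega\cup B_1)^2\le\frac1{2(\varepsilon-q)}.$$

For $q=\varepsilon/2\le1/4$, the inequality $q_u\le uq/(1-q)$ bounds the result by $u/(2(1-q)^2)\le u$. $\square$

*Proof of Lemma 4.2.* The variable $V=|D_s(\Omega\cup B_1)|$ takes finitely many values in $[0,1]$, and $\mathbb EV\ge\tau$ by (1). Choose $v\in(0,1]$ to maximize $K=v\,\mathbb P(V\ge v)^{3/4}$, and put $\alpha=\mathbb P(V\ge v)$. Then

$$\tau\le\int_0^\infty\min\{1,(K/z)^{4/3}\}\,dz=4K .$$

It follows that $\alpha\ge(\tau/4)^{4/3}$ and $v^2\alpha/4\ge\tau^2/(64\sqrt\alpha)$.

Write $B_1$ as a union of $n$ independent layers $B^1,\dots,B^n$, each distributed as $B_{1/n}$. Then $\mathbb E[V^2\mid B^i]=e_{1/n,s}(\Omega\cup B^i)$. Call layer $i$ *bad* if this is less than $v^2\alpha/4$. The number $N$ of bad layers is $\mathrm{Bin}(n,\beta)$, where $\beta$ is the probability that a layer is bad.

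Suppose that $n\beta>8\log(2/\alpha)$. Conditioning on each layer in turn gives $\mathbb E[NV^2]<n\beta v^2\alpha/4$. On the other hand, Chernoff's bound gives $\mathbb P(N<n\beta/2)\le e^{-n\beta/8}\le\alpha/2$. So with probability at least $\alpha/2$ we have both $V\ge v$ and $N\ge n\beta/2$. This gives $\mathbb E[NV^2]\ge n\beta v^2\alpha/4$, a contradiction. $\square$

### A.2 Proof of Theorem 4.3

We may assume that all effects within $\Omega$ are nonzero. Put

$$u_j=2^{-j},\qquad W_j=\Omega\cup B_{u_j},\qquad a_{j,t}=1-\exp\big(-\lambda e_{u_j,t}(W_j)/2\big).$$

For $s\in\Omega$, take $\tau$ and $\alpha$ from Lemma 4.2 and let $\ell=\log(2/\alpha)$. Let $J_s$ be the first $j\ge0$ with $e_{u_j,s}(W_j)\ge\tau^2/(64\sqrt\alpha)$. By that lemma,

$$\mathbb EJ_s\le\sum_{j\ge0}\min\{1,8\ell2^{-j}\}\le\log_2(64\ell). \tag{3}$$

All of $W_j$, $a_{j,t}$ and $J_s$ depend only on the clocks outside $\Omega$.

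Implement the acceptance decisions with independent uniform variables $\zeta_{j,t}$, and consider two conditions:

1. $\zeta_{j,t}>a_{j,t}$ for all $j$ and all $t\in W_j\setminus\Omega$.
2. $U_s\le u_{J_s}$ and $\zeta_{J_s,s}\le a_{J_s,s}$ for all $s\in\Omega$.

If both hold, induction on $j$ shows that the working set in round $j$ is $W_j$. Indeed, no outsider is accepted, and each member $s$ survives until round $J_s$ and is accepted by then. The output is therefore $\Omega$.

Given the clocks outside $\Omega$, the two conditions hold with probability

$$\exp\Big(-\frac\lambda2\sum_j\sum_{t\in W_j\setminus\Omega}e_{u_j,t}(W_j)\Big)\prod_{s\in\Omega}q_{u_{J_s}}\,a_{J_s,s}. \tag{4}$$

By Jensen's inequality, the mean of (4) is at least the exponential of its mean logarithm. Lemma 4.1 and $\sum_ju_j=2$ show that the first factor contributes at least $e^{-\lambda}$.

For a member $s$, use $q_u\ge\varepsilon u/2$, the bound (3), and $1-e^{-z}\ge\frac12\min\{1,z\}$. Its contribution is at least

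$$\frac{\varepsilon}{128\,\ell}\cdot\frac12\min\Big\{1,\frac{\lambda\tau^2}{128\sqrt\alpha}\Big\}.$$

This is at least $w_\lambda(\tau)$, because $\ell\sqrt\alpha\le2$ and $\ell\le\log2+\frac43\log(4/\tau)\le3\log(e/\tau)$. $\square$

### A.3 Proof of Theorem 4.4

To estimate $e=e_{u,s}(W)$, draw $B'_{1-u}$ and run four trials of experiment $W\cup B'_{1-u}$, overriding $X_s$ to $1,0,1,0$ respectively. The product $(Y_1-Y_2)(Y_3-Y_4)$ lies in $[-1,1]$ and has mean $e$. By Hoeffding's inequality, an average $\hat e$ of $O(\theta^{-4}\log 2T)$ independent products is within $\theta^2/256$ of $e$ with probability at least $1-1/(2T)$.

Run Algorithm 1 with $\lambda=k$ and the score $(\hat e-\theta^2/256)_+$, using fresh trials for each estimate. Decisions remain independent given the working set. Their acceptance probabilities $\tilde a$ satisfy

$$1-\tilde a\ge\exp(-1/T-\lambda e/2),\qquad\text{and}\qquad \tilde a\ge\tfrac18\min\{1,\lambda e/2\}\quad\text{if }e\ge\theta^2/64 .$$

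Also $\sum_j\mathbb E|B_{u_j}|\le2\kappa T\le T$. So one run needs at most $T$ estimates on average, and for a $\theta$-causal pattern of size $k$ the argument of Appendix A.2 loses at most a factor $4^k\exp(1)$. Each such pattern is thus returned with probability at least $\pi=(2^{-21}\varepsilon/\Lambda)^k$.

There are at most $1/\pi$ such patterns. With probability at least $0.995$, all of them appear in $n=\lceil\pi^{-1}\log(200/\pi)\rceil$ runs.

For each output of size $k$, estimate its effects with $O(k\theta^{-2}\log(nk))$ further trials. With probability at least $0.995$, all these estimates are accurate to $\theta/4$. Keep the sets whose estimated effects all have magnitude at least $3\theta/4$. The stated cost follows after absorbing powers of $k$ into $C^k$. $\square$

### A.4 Proof of Theorem 3.6

Only the upper bound remains. Let $q\in(0,\varepsilon)$ be arbitrary. We need two lemmas about a function $F:2^{[T]}\to[0,1]$ and its smoothing $h_u(y)=\mathbb EF(y\cup B'_{1-u})$. Write $\psi(z)=z\log z-z+1$, with $\psi(0)=1$.

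**Lemma A.1.** *If $u<1$, $h_u(y)>0$ and $\phi_t=h_u(y+t)/h_u(y)$, then*

$$(1-u)\kappa\sum_t\psi(\phi_t)\le\log\frac1{h_u(y)} .$$

*Proof.* Represent $B'_{1-u}$ as the support of independent Poisson variables $N_t$ of mean $\mu=(1-u)\kappa$. Let $\nu$ have density $F(y\cup\operatorname{supp}N)/h_u(y)$ with respect to their law. The Poisson size-bias identity gives $\mathbb E_\nu N_t=\mu\phi_t$. By Jensen's inequality and $F\le1$, with $0^0=1$,

$$\mu\sum_t\phi_t\log\phi_t=\mathbb E_\nu\log\prod_t\phi_t^{N_t}\le\log\frac{\mathbb E\prod_t\phi_t^{N_t}}{h_u(y)}=\log\frac1{h_u(y)}+\mu\sum_t(\phi_t-1).\qquad\square$$

Adding random elements to a set can make $h$ vanish. The next lemma shows that deleting a few of the added elements restores a value that is not too small.

**Lemma A.2.** *Let $0\le v<1/2$ and $h_v(y_0)>0$. For $W\supseteq y_0$ define*

$$H_u(W)=\max_{S\subseteq W\setminus y_0}2^{-|S|}h_u(W\setminus S).$$

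*Then $\mathbb E\log\big(1/H_{1/2}(y_0\cup B'_{1/2-v})\big)\le4\log(1/h_v(y_0))$.*

*Proof.* Put $W_u=y_0\cup B'_{u-v}$ and $\Phi(u)=-\mathbb E\log H_u(W_u)$ for $u\in[v,1/2]$. On this interval, $H_u(W)$ is positive and is a maximum of finitely many smooth functions of $u$. Hence $\Phi$ is absolutely continuous, and for almost every $u$,

$$\Phi'(u)=-\mathbb E\Big[(\partial_u\log H_u)(W_u)+\kappa\sum_t\log\frac{H_u(W_u+t)}{H_u(W_u)}\Big].$$

Fix $W$ and a maximizer $S$. Put $y=W\setminus S$ and define $\phi_t$ as in Lemma A.1. Wherever the derivative of $H_u(W)$ exists, it agrees with that of the maximizing term, so $\partial_u\log H_u(W)=-\kappa\sum_t(\phi_t-1)$. Moreover,

$$H_u(W+t)/H_u(W)\ge\max\{\phi_t,1/2\}\qquad\text{for every }t.$$

For $t\notin W$, this follows by using $S$ or $S+t$. For $t\in W$ the left side is one, while $\phi_t=1$ on $y$ and $\phi_t\le1/2$ on $S$ by maximality.

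Next, $z-1-\log\max\{z,1/2\}\le2\psi(z)$ for all $z\ge0$. On $[1/2,\infty)$, both sides vanish to first order at $1$, and their second derivatives satisfy $z^{-2}\le2/z$. On $[0,1/2]$, the left side is increasing and the right side is decreasing.

Combining these facts with Lemma A.1 and $h_u(y)\ge H_u(W)$ gives $\Phi'(u)\le2\Phi(u)/(1-u)$. Thus $(1-u)^2\Phi(u)$ is nonincreasing, and $\Phi(1/2)\le4\Phi(v)$. $\square$

We now prove the theorem. Write $h_{u,s}$ for the smoothing of $F=|D_s|$, so that $h_{u,s}^2\le e_{u,s}$. Set

$$L=\log\frac1\theta,\qquad v_0=L^{-2},\qquad v_1=L^{-3/4},\qquad \delta_1=\frac{\theta}{2L^2},\qquad\delta=\delta_1^{4L},\qquad\eta=8L^{-1/16}.$$

We take $L$ large. Every $o(1)$ refers to $L\to\infty$ with $q$ and $\varepsilon$ fixed, uniformly in the system, the pattern and $k$.

A *clause* of a set $x$ is a pair $(s,S)$ with $s\in x$ and $S\subseteq x\setminus\{s\}$ such that $y=x\setminus S$ satisfies

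$$h_{1/2,s}(y)\ge\delta,\qquad h_{1/2,s}(y+t)\le\tfrac12h_{1/2,s}(y)\quad\text{for all }t\in S. \tag{5}$$

This definition does not refer to any pattern. A set $\Omega$ *violates* the clause if it is disjoint from $S+s$.

In Steps 1–3, fix a $\theta$-causal pattern $\Omega$ of size $k$ and let $x=\Omega\cup B_{1/2}$.

**Step 1: few clauses are violated.** Suppose $h_{1/2,s}(y)\ge\delta$. By Lemma A.1, at most $n_0=2\log(1/\delta)/(\kappa\psi(1/2))$ times $t$ satisfy the second condition in (5).

For $y\supseteq\Omega$ and $S$ disjoint from $y$, we have $\mathbb P(x=y\cup S)\le\mathbb P(x=y)$, because $q_{1/2}\le1/2$. Sum over $y$, then over $s\in y\setminus\Omega$, then over $S$. The expected number of clauses of $x$ violated by $\Omega$ is at most

$$2^{n_0}\,\mathbb E\,\#\{s\in x\setminus\Omega:h_{1/2,s}(x)\ge\delta\}\le\frac{2^{n_0}}{2\delta^2(1-q)(\varepsilon-q)}=:C_1,$$

where we used Lemma 4.1. The constant $C_1$ does not depend on $k$ or $T$.

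**Step 2: most members have useful clauses.** For $s\in\Omega$, define

$$\sigma_s=\max\Big\{\min_{t\in S}U_t:\ (s,S)\text{ is a clause of }x,\ S\cap\Omega=\emptyset\Big\},$$

with an empty minimum equal to $1/2$ and an empty maximum equal to $0$. This depends only on the clocks outside $\Omega$.

For $v\in[v_0,v_1]$, let $G_v$ be the event that $h_{v,s}(\Omega\cup B_v)\ge\delta_1$. We claim three estimates:

$$\mathbb P(G_v)\ge e^{-(L+1)v/(1-v)},\qquad \mathbb P(G_v,\ \sigma_s<v)\le\frac1L,\qquad \mathbb E\big|\mathbb P(G_v\mid x)-\mathbb P(G_v)\big|\le\sqrt v. \tag{6}$$

For the first, split $B_1$ into $n=\lfloor1/v\rfloor\le L^2$ independent copies of $B_v$ and an independent remainder. The event that a given copy fails $G_v$ contributes at most $\delta_1$ to $\mathbb E|D_s(\Omega\cup B_1)|$. Hence $\theta\le\mathbb P(G_v)^n+n\delta_1$, and $\mathbb P(G_v)\ge(\theta/2)^{1/n}$. Now use $1/n\le v/(1-v)$.

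For the second, condition on $B_v$, suppose that $G_v$ holds, and apply Lemma A.2 with $y_0=\Omega\cup B_v$. By Markov's inequality, $H_{1/2}(x)\ge\delta$ except with probability $1/L$. When this holds, any maximizing $S$ satisfies (5) and is disjoint from $\Omega\cup B_v$. So $\sigma_s\ge v$.

For the third, note that the indicators of $t\in B_v$ and $t\in B_{1/2}$ have squared correlation

$$\rho^2=\frac{e^{\kappa v}-1}{e^{\kappa/2}-1}\le2v .$$

In the orthonormal product bases for the times outside $\Omega$, conditioning on $x$ multiplies each coefficient of degree $d$ by $\rho^d$. Therefore $\operatorname{Var}\mathbb P(G_v\mid x)\le\rho^2/4\le v$. This proves (6).

Now put $b_s(x)=\mathbb E[(q_{\sigma_s}-q_{v_0})_+\mid x]$. Then

$$b_s(x)\ge\int_{v_0}^{v_1}\kappa e^{-\kappa v}\,\mathbb P(\sigma_s\ge v\mid x)\,dv\ge\int_{v_0}^{v_1}\kappa e^{-\kappa v}\,\mathbb P(G_v)\,dv-R_s(x),$$

where

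$$R_s(x)=\kappa\int_{v_0}^{v_1}\Big(\big|\mathbb P(G_v\mid x)-\mathbb P(G_v)\big|+\mathbb P(G_v,\ \sigma_s<v\mid x)\Big)dv .$$

By (6), the main term is at least $(1-o(1))\kappa/L$, and $\mathbb ER_s\le2\kappa L^{-9/8}$.

Call $s$ *regular* for $x$ if $R_s(x)\le\kappa L^{-17/16}$. Each member is irregular with probability at most $\eta/4$. Regular members satisfy $b_s(x)\ge b$ for a deterministic $b=(1-o(1))\kappa/L\le1$.

Call $x$ *good* if at most $\eta k$ members are irregular and at most $4C_1$ clauses are violated. By Markov's inequality, $x$ is good with probability at least $1/2$.

**Step 3: a decoder.** Consider the following procedure, which does not know $\Omega$. Draw all clocks, and give each time an independent coin that shows heads with probability $1-1/L$. Scan $B_{1/2}\setminus B_{v_0}$ in decreasing order of the clocks. Accept $s$ if its coin shows heads and $B_{1/2}$ has a clause $(s,S)$ all of whose elements $t\in S$ have already been rejected. Otherwise reject $s$. Return the accepted set $A$.

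Let $E_\Omega$ be the event that $A\subseteq\Omega$ and $|\Omega\setminus A|\le\eta k$. Condition on a good value of $x$, which leaves the clocks in $\Omega$ unrestricted. Impose two further conditions:

1. $v_0<U_s<\sigma_s$ for each regular member, and $U_s\le v_0$ for each irregular member.
2. The coins of all members show heads, and the coin of $s$ shows tails for each violated clause $(s,S)$.

Then $B_{1/2}=x$, and the irregular members are never scanned. By induction along the scan, exactly the regular members are accepted. Indeed, suppose this holds so far, so that the rejected times are the outsiders already scanned. A regular member has a clause whose set $S$ consists of outsiders with larger clocks, so it is accepted. Any clause available to an outsider is violated by $\Omega$, so the outsider is rejected. Hence $E_\Omega$ occurs.

Given $x$, the clocks in $x\setminus\Omega$ are independent, and every $\sigma_s$ is nondecreasing in each of them. Harris's inequality [Harris, 1960] states that, for nonnegative nondecreasing functions of independent real variables, the mean of the product is at least the product of the means. So condition 1 has conditional probability at least

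$$q_{v_0}^{\eta k}\ \mathbb E\Big[\prod_{s\text{ regular}}(q_{\sigma_s}-q_{v_0})_+\ \Big|\ x\Big]\ge q_{v_0}^{\eta k}\,b^k .$$

Including the coins and the probability that $x$ is good, we obtain

$$\mathbb P(E_\Omega)\ge\tfrac12L^{-4C_1}\big((1-1/L)\,b\,q_{v_0}^{\eta}\big)^k. \tag{7}$$

**Step 4: counting.** Fix an output $A$. Force $X_A=1$ and absorb these covariates into the states. The resulting system satisfies Assumption 2.1 on the remaining times. If $\Omega\supseteq A$ is a $\theta$-causal pattern of the original system, then $\Omega\setminus A$ is one of the new system.

Apply Theorem 3.4 to the new system with $\lambda=\theta^{-2}$. It shows that at most

$$e^{1/\theta^2}\big(2^{16}(L+1)/\varepsilon\big)^{\eta k}$$

of the events $E_\Omega$ can occur together. Summing (7) over all patterns of size $k$ therefore gives

$$M(k,\theta,\varepsilon)\le2L^{4C_1}e^{1/\theta^2}\left[\frac1{(1-1/L)\,b}\Big(\frac{2^{16}(L+1)}{\varepsilon\,q_{v_0}}\Big)^{\eta}\right]^k .$$

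Since $q_{v_0}\ge qL^{-2}$ and $\eta\log L\to0$, the bracket equals $(1+o(1))L/\kappa$. Choose $q$ close enough to $\varepsilon$ that $\log(1-\varepsilon)/\log(1-q)\le1+\gamma/2$. For all sufficiently small $\theta$, the bracket is then at most $(1+\gamma)m_\theta$. $\square$
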